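\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\renewcommand{\paragraph}[1]{\smallskip\noindent\textbf{#1.}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}[1]{\mathbf{1}\{#1\}}
\newcommand{\BSE}{\mathtt{BSE}}
\newcommand{\BR}{\mathrm{BR}}
\newcommand{\UO}{U_{\mathtt O}}
\newcommand{\UL}{U_{\mathtt L}}
\newcommand{\nO}{n_{\mathtt O}}
\newcommand{\nL}{n_{\mathtt L}}
\newcommand{\ok}{\mathtt{ok}}
\newcommand{\tO}{\tilde O}

\title{Non-manipulable Learning with Many Budgets:\\ Algorithms and a Cryptographic Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner with $m$ budgets plays an $n$-action game for $T$ rounds against an optimizer. After each round it sees the utilities and costs of all its own actions, and nothing else. For $m=1$, Fikioris, Sivan, and Tardos gave an efficient learner that has low stochastic regret and holds every optimizer to its Budgeted Stackelberg Equilibrium value, up to a gain of $O(\sqrt T)$. Assuming local pseudorandom generators, we show that efficient protection at a polynomial rate is possible \emph{if and only if the number of budgets is bounded}.

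For $m$ budgets of size $\rho T$, we give a budget-feasible learner with low interval stochastic regret that runs in time $(nT)^{O(m^2)}$ and limits the optimizer's gain to $n^{O(m)}\sqrt T\log T/\rho$. Conversely, assume that Goldreich's generator achieves every polynomial stretch with inverse-polynomial advantage. Then for every $p$ there is a constant $m$ such that, for infinitely many $n$, any given polynomial-time learner concedes more than $T/n^2$ at horizon $T=n^p$ in some game with $m$ budgets. The optimizer is oblivious and hides only one bit per round.

The barrier is computational, and it depends on that bit. A gain of $\mathrm{poly}(n,m,1/\rho)\sqrt T\log T$ is achievable in exponential time in all games, and in polynomial time whenever the feedback identifies the optimizer's action.
\end{abstract}

\section{Introduction}

An algorithm that bids, prices, or allocates for its owner is predictable, and an opponent who plans ahead can profit from this. We measure the profit by the \emph{gain} of this \emph{optimizer}: its total utility minus what it would earn by committing to a mixed strategy that the learner answers optimally. A learner is \emph{non-manipulable} if the gain is sublinear in the horizon $T$. Without budgets, low swap regret gives non-manipulability~\cite{DSS19}, and the learner needs to see only its own payoffs.

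Fikioris, Sivan, and Tardos~\cite{FST26a,FST26b} extended this theory to budgeted learners, for whom adversarial no-regret is impossible~\cite{MTY09}. Their benchmark is the \emph{Budgeted Stackelberg Equilibrium} (BSE), in which the learner best responds subject to its spending rate. In~\cite{FST26b} they give a polynomial-time learner with gain $O(\sqrt T)$ and low regret against piecewise-stationary play. It works in every game with one learner budget, and it too sees only its own payoffs and costs.

Learners usually face several constraints. An advertiser has a cap for each campaign, a retailer has stock of each product, and the standard model of learning with knapsacks has many resources~\cite{BKS18}. Optimizers, for their part, take decisions that the learner never sees, such as hedging in another market. This leads to our question:
\begin{quote}\itshape
With several budgets, can an efficient learner that sees only its own payoffs and costs still be non-manipulable in every game?
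\end{quote}

\paragraph{Our results}
Under a cryptographic assumption, the answer is yes exactly when the number of budgets is bounded. Let the learner have $m$ budgets of size $\rho T$, and let each player have at most $n$ actions. The \emph{ambiguity} of a game is the largest number of optimizer actions that give the learner the same feedback.

\begin{theorem}[Informal version of Theorem~\ref{thm:upper}]
With full-information feedback, for every $m$ there is a learner that respects all budgets, has low interval stochastic regret, runs in time $(nT)^{O(m^2)}$, and limits the gain of every adaptive optimizer to $n^{O(m)}\sqrt T\log T/\rho$.
\end{theorem}

Our main result is that the exponent of $n$ has to grow with $m$.

\begin{theorem}[Informal version of Theorem~\ref{thm:lower}]\label{thm:introlower}
Assume local pseudorandom generators (Assumption~\ref{ass:prg}). For every integer $p\ge2$ there is a constant $m$ with the following property. For every polynomial-time learner and infinitely many $n$, some game with $m$ budgets and ambiguity $2$ has an oblivious optimizer whose gain at horizon $T=n^p$ exceeds $T/n^2$.
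\end{theorem}

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{llll}
\hline
Budgets & Ambiguity & Time & Gain $\mathrm{poly}(n,m,1/\rho)\cdot T^{1-\Omega(1)}$\\
\hline
One & any & polynomial & \checkmark\ \cite{FST26b}\\
Any constant & any & polynomial & \checkmark\ Theorem~\ref{thm:upper}(a)\\
Unbounded & $1$ & polynomial & \checkmark\ Theorem~\ref{thm:upper}(b), cf.~\cite{BS15}\\
Unbounded & any & exponential & \checkmark\ Theorem~\ref{thm:upper}(c)\\
Unbounded & $2$ & polynomial & $\times$\ Theorem~\ref{thm:lower}, under Assumption~\ref{ass:prg}\\
\hline
\end{tabular}
\caption{When a learner can be non-manipulable. All positive entries have rate $\sqrt T$ up to a logarithm.}
\label{tab:main}
\end{table}

Three aspects of Theorem~\ref{thm:introlower} deserve comment. First, it rules out every bound of the form $C(m,\rho)\,n^{O(1)}T^{1-\Omega(1)}$, even if the exponent of the running time may depend on $m$. Second, it asks almost nothing else of the learner, which may know its own matrices, suffer linear regret, and overspend. The costs do not even depend on the optimizer's action. Third, both the time limit and the hidden bit are needed (Table~\ref{tab:main}). In particular, disclosing one bit per round makes the hard games easy, although that bit affects none of the learner's payoffs or costs.

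\subsection{Comparison With a Single Budget}

For $m=1$, the bound on the gain in~\cite{FST26b} is better than ours, by a polynomial in $n$ and a logarithm. Their learner conditions its forecasts on the \emph{pair} of actions in its best response. They show by example that conditioning on single actions fails when the game is ambiguous. With $m$ budgets, pairs become $(m+1)$-tuples, so that approach leads to $n^{m+1}$ conditions. Theorem~\ref{thm:introlower} shows that their example points to a real obstacle: no efficient method keeps the exponent bounded.

We do not determine how fast the exponent grows. If the generator can have locality linear in its stretch exponent, our lower bound is $n^{\Omega(\sqrt m)}$, against the upper bound $n^{O(m)}$.

\subsection{Why Many Budgets Are Hard: Three Challenges}

\paragraph{1.\ Best responses have many continuous weights}
Among actions with the same feedback, the optimizer picks the best one against the learner's mixture. Its payoff is thus a piecewise-linear function of up to $m$ mixing weights. The step functions of~\cite{FST26b} handle one weight. Calibrating separately on a grid of weights would make the exponent of $T$ deteriorate with $m$.

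\paragraph{2.\ The learner chooses the inputs of the hard function}
For a lower bound, one would like to hide a pseudorandom function in the optimizer's payoffs. But that function is evaluated at the learner's own strategy. The learner need not forecast or best respond, and it can avoid hard inputs by lagging or by averaging over time.

\paragraph{3.\ Hidden actions also raise the benchmark}
Whatever the optimizer can do against the learner, it can also try in its Stackelberg commitment. The hidden bit must be useful in the first case and almost useless in the second.

\subsection{Our Techniques}

\paragraph{Calibrating on cones}
The region of weights on which a given optimizer action is best is an unknown polytope with many facets. The Brianchon--Gram identity writes its indicator as a short signed sum of indicators of cones with at most $m+1$ facets. After rounding there are only $T^{O(m^2)}$ such cones. We calibrate on all of them and pay only the logarithm of their number.

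\paragraph{Making the learner supply its own hard inputs}
In the lower bound, each budget creates a \emph{register}, a separate decision whose best response tracks a word played by the optimizer. Registers form levels, and each level changes polynomially faster than the one before. Suppose that the learner tracks the words of level $\ell-1$. Then the optimizer's payoff can read those words off the learner's strategy and apply a pseudorandom function to them. The outputs determine how level $\ell$ will evolve, and this knowledge lets the optimizer profit unless the learner tracks level $\ell$ too. By induction the learner must track the last level, which is unpredictable.

\paragraph{One hidden bit and an auditor}
Evaluating the function requires a short secret pattern. The optimizer publicly draws a uniform guess for the pattern, and its hidden bit says whether it bets on the guess. In a commitment, it could cheat by always guessing right. One more register, the \emph{auditor}, detects nonuniform guesses and removes that advantage.

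\subsection{Related Work}

\paragraph{Strategizing against learners}
This line of work began with~\cite{BMSW18,DSS19}. Beyond normal-form games, non-manipulability is governed by profile swap regret when the optimizer's actions are observed, and by polytope swap regret when only rewards are observed and the optimizer's action set is unrestricted~\cite{MMSS22,RZ24,ACMMSS25}. Our notion of ambiguity is a quantitative form of this distinction. There are PPAD-hardness results for \emph{several} learners, both for joint non-manipulability~\cite{CFLW26} and for no-regret budgeted bidding~\cite{YKK26}. Our barrier concerns a single learner.

\paragraph{Calibration and approachability}
From~\cite{FST26b} we take the spending reserve, dual-weighted calibration, the computation of forecasts by simulated play, and the treatment of unseen outcomes. Running an experts algorithm over calibration tests follows~\cite{NRRX25}. For known games of ambiguity $1$, the bound on the gain is essentially response-based approachability~\cite{BS15,AFFLS26}. The new ingredient in our upper bounds is the decomposition into cones.

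\paragraph{Lower bounds}
Our registers are inspired by the tree constructions for swap regret and calibration~\cite{DDFG24,PR24,Pen25,ADFGSZ26}. Those bounds are information-theoretic, whereas our games are easy for unbounded learners. Tradeoffs between samples and computation on sparse inputs appear in~\cite{DLS13}, and local generators were used for hardness of improper learning in~\cite{DV21}. Auditing a given predictor for decision calibration is also hard~\cite{GHR24}. In these last three works the reduction supplies the inputs, so Challenge~2 does not arise.

\section{Model and Definitions}\label{sec:model}

The optimizer has $\nO$ actions, the learner has $\nL\ge2$, and both numbers are at most $n$. In each of $T\ge 2$ rounds they simultaneously choose $i_t$ and $j_t$. Their utilities are given by $\UO,\UL\in[0,1]^{\nO\times\nL}$. The learner consumes $m\ge1$ resources according to $C^1,\dots,C^m\in[0,1]^{\nO\times\nL}$ and has a budget of $\rho T$ for each, where $\rho\in(0,1]$. It has a known \emph{null action} that consumes nothing.

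\paragraph{Feedback}
After round $t$ the learner sees the \emph{outcome} $o_t$, which consists of row $i_t$ of $\UL,C^1,\dots,C^m$. We write $u^o$ and $c^{o,r}$ for the utility vector and the cost vectors in outcome $o$. The \emph{ambiguity} is the largest number of optimizer actions with the same outcome. The learner never sees $\UO$, and our algorithms know only $T,\nL,m,\rho$. An \emph{adaptive} optimizer may use the entire past. An \emph{oblivious} one ignores the learner's play.

\paragraph{Budgeted Stackelberg Equilibrium}
Let $\BR(x)$ be the set of maximizers of $x^\top\UL y$ over $y\in\Delta_{\nL}$ subject to $x^\top C^ry\le\rho$ for all $r$. Following~\cite{FST26b}, define
\[
\BSE=\max_{x\in\Delta_{\nO},\ y\in\BR(x)}x^\top\UO y,
\qquad
\mathrm{Gain}=\E\Big[\sum_{t=1}^T\UO[i_t,j_t]\Big]-\BSE\cdot T .
\]

\paragraph{Interval stochastic regret}
Play is \emph{$S$-stationary} if $[T]$ splits into $S$ fixed intervals, unknown to the learner, and on each of them the optimizer draws its actions independently from a fixed strategy. The regret on such an interval $I$, with strategy $x$ and $y^\star\in\BR(x)$, is $|I|\,x^\top\UL y^\star-\E\sum_{t\in I}\UL[i_t,j_t]$.

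\paragraph{Local pseudorandom generators}
Only the lower bound uses the following assumption on Goldreich's generator~\cite{Gol00}.

\begin{assumption}\label{ass:prg}
For every integer $D\ge2$ there are a constant $\kappa$ and a predicate $P:\{0,1\}^\kappa\to\{+,-\}$ with the following property. Draw $K\in\{0,1\}^N$ uniformly, and draw $N^D$ independent uniform $\kappa$-tuples $S_1,S_2,\dots$ of distinct indices in $[N]$. Given the tuples, every polynomial-size circuit family distinguishes $(P(K_{S_1}),P(K_{S_2}),\dots)$ from uniform signs with advantage at most $N^{-D}$, for all large $N$.
\end{assumption}

Applebaum~\cite{App13} derives pseudorandomness with polynomial stretch and inverse-polynomial advantage from the one-wayness of random local functions. The candidate predicates of~\cite{AL16} have $\kappa=O(D)$.

\section{Non-manipulable Algorithm with Low Stochastic Regret}\label{sec:algo}

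All our upper bounds use one algorithm. Its parameter is a finite \emph{dictionary} $\Psi$ of functions $\psi:\Delta_{\nL}\to[0,1]$, with positive weights $\nu(\psi)$ that sum to at most $1$. Running times count arithmetic operations, including exponentials, and solutions of the best-response linear program.

A \emph{forecast} $f$ is a distribution over the outcomes observed so far. Let $u(f)$ and $c^r(f)$ be its mean utility and cost vectors. Let $y(f)$ be an optimal vertex of the best-response program for these vectors, so that $y(f)$ has support at most $m+1$. Let $\lambda(f)\ge0$ be optimal multipliers for the budgets. By duality, for all $y\in\Delta_{\nL}$,
\begin{equation}\label{eq:dual}
u(f)\cdot y(f)\ \ge\ u(f)\cdot y+\sum_r\lambda_r(f)\big(\rho-c^r(f)\cdot y\big).
\end{equation}
Taking $y$ to be the null action gives $\rho\|\lambda(f)\|_1\le1$.

\paragraph{Tests}
A \emph{test} compares a forecast $f$ with an outcome $o$. We use the following tests and their negatives:
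\begin{align*}
\phi^{\rm spend}_r(f,o)&=(c^{o,r}-c^r(f))\cdot y(f), && r\in[m],\\
\phi^{\rm reg}_j(f,o)&=\tfrac\rho3\Big[(u^o-u(f))\cdot(e_j-y(f))-\sum_r\lambda_r(f)\big(c^{o,r}_j-c^r_j(f)\big)\Big], && j\in[\nL],\\
\phi^{\rm resp}_{k,\psi}(f,o)&=\big(\one{o=o^{(k)}}-f(o^{(k)})\big)\,\psi(y(f)), && k\in[T],\ \psi\in\Psi .
\end{align*}
Here $o^{(k)}$ is the $k$-th distinct outcome to appear. The last test is defined to be $0$ unless $o^{(k)}$ appeared in an earlier round. Each signed test of the first two kinds gets prior weight $\pi(\phi)=1/(4(m+\nL))$, and each signed test of the third kind gets $\pi(\phi)=\nu(\psi)/(4T)$.

Call the functions $o\mapsto u^o_j$, $o\mapsto c^{o,r}_j$, and $o\mapsto\one{o=o'}$ the \emph{coordinates}. Every test has two properties, which together imply $|\phi|\le1$:
\begin{enumerate}
\item[(P1)] $\E_{o\sim f}\,\phi(f,o)=0$.
\item[(P2)] $\phi(f,\cdot)$ is a constant plus a combination of coordinates whose coefficients have $\ell_1$ norm at most $1$.
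\end{enumerate}

\paragraph{The algorithm}
Round $t$ is \emph{active} if $t\ge2$ and the past spending of every resource is at most $t\rho-1$. In an inactive round the learner plays the null action. Hence spending through round $t$ never exceeds $t\rho$. In an active round it does the following.
\begin{enumerate}
\item Form the distribution $p_t(\phi)\propto\pi(\phi)\exp(E_{t-1}(\phi)/\sqrt T)$ over tests, where
\[
E_\tau(\phi)=\sum_{t\le\tau\text{ active}}\E_{f\sim F_t}\,\phi(f,o_t).
\]
\item Find a distribution $F_t$ over forecasts such that $\zeta_t(o):=\E_{f\sim F_t}\E_{\phi\sim p_t}\phi(f,o)\le1/\sqrt T$ for every outcome $o$ observed so far.
\item Draw $f\sim F_t$ and play $j_t\sim y(f)$.
\end{enumerate}
For Step~2, run exponential weights over the at most $T$ observed outcomes for $N=\lceil2T\ln T\rceil$ iterations. At iterate $f$, give outcome $o$ the reward $\E_{\phi\sim p_t}\phi(f,o)$. By (P1) every iterate earns zero. The regret is at most $\sqrt{2N\ln T}$~\cite{CL06}, so the uniform distribution over the iterates is a valid $F_t$.

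\subsection{Bounding the Calibration Errors}

Let $Z=\max_{0\le\tau\le T}\sum_{t\le\tau\text{ active}}\zeta_t(o_t)$.

\begin{lemma}\label{lem:cal}
For all $\tau$ and $\phi$, we have $|E_\tau(\phi)|\le Z+\sqrt T\,(1+\ln(1/\pi(\phi)))$. Against any optimizer, $Z\le\sqrt T+\nO$. Against $S$-stationary play, $\E Z=O(\sqrt{ST\log(m\nL)})$.
\end{lemma}

\begin{proof}
Exponential weights with rate $\theta$ and rewards in $[-1,1]$ has regret at most $\ln(1/\pi(\phi))/\theta+\theta T/2$ to $\phi$ on every prefix~\cite{CL06}. Apply this to $\pm\phi$ with $\theta=1/\sqrt T$ to get the first claim. For the second, $\zeta_t(o_t)\le1/\sqrt T$ except in the at most $\nO$ rounds with a new outcome, where it is at most $1$.

For the third, consider an active round $t$ preceded by $h\ge1$ rounds of its interval. Let $\Delta_t$ be the largest difference between the true mean of a coordinate and its average over those rounds. The average of $\zeta_t$ over their outcomes is at most $1/\sqrt T$. By (P2), the conditional mean of $\zeta_t(o_t)$ is therefore at most $1/\sqrt T+\Delta_t$.

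The errors of the indicator coordinates have total second moment at most $1/h$. Hoeffding's inequality handles the other $(m+1)\nL$ coordinates. Thus $\E\Delta_t=O(\sqrt{\log(m\nL)/h})$. Summing over rounds, and charging $1$ to the first round of each interval, gives $O(\sqrt{ST\log(m\nL)})$. Finally, the deviations of $\zeta_t(o_t)$ from their conditional means sum to a martingale. Its maximum has expectation at most $2\sqrt T$ by Doob's inequality.
\end{proof}

\subsection{Calibration Implies Low Stochastic Regret}

Let $B=Z+\sqrt T(1+\ln(4(m+\nL)))$. By Lemma~\ref{lem:cal}, it bounds the errors of all spending and regret tests.

\begin{lemma}\label{lem:regret}
Against any optimizer, the number $N_0$ of inactive rounds satisfies $\E N_0=O(\E B/\rho)$. Against $S$-stationary play, the regret on each interval is $O(\sqrt{ST}\log(m\nL)/\rho)$.
\end{lemma}

\begin{proof}
In an active round, given the past and $i_t$, the expected spending of resource $r$ is at most $\rho+\E_{f\sim F_t}\phi^{\rm spend}_r(f,o_t)$. Let $G$ be the largest cumulative excess of realized over conditionally expected spending, over all resources and times. Azuma's maximal inequality gives $\E G=O(\sqrt{T\log(2m)})$. Let $\tau$ be the last inactive round. If $\tau=1$ then $N_0=1$. Otherwise the $\tau-N_0$ earlier active rounds spent more than $\tau\rho-1$ of some resource. So $\tau\rho-1<\rho(\tau-N_0)+B+G$, which proves the first claim.

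Fix an interval with strategy $x$, and let $y^\star\in\BR(x)$. Rearranging~\eqref{eq:dual} at $y=y^\star$ gives
\[
u^o\cdot(y^\star-y(f))\le\frac3\rho\sum_jy^\star_j\,\phi^{\rm reg}_j(f,o)+\sum_r\lambda_r(f)\,(c^{o,r}\cdot y^\star-\rho).
\]
Set $o=o_t$, average over $f\sim F_t$, and sum over the active rounds of the interval. The first term contributes at most $6B/\rho$. The second has nonpositive expectation, because $o_t$ is independent of the past and $y^\star$ is feasible for $x$. Inactive rounds add at most $N_0$. Lemma~\ref{lem:cal} bounds $\E B$.
\end{proof}

\subsection{Calibration Implies Non-manipulability}

For an outcome $o$, let $g_o(y)$ be the maximum of $\UO[i,:]\,y$ over the actions $i$ with outcome $o$.

\begin{lemma}\label{lem:gain}
Suppose that $|g_o(y)-\sum_\psi\alpha_{o,\psi}\psi(y)|\le\varepsilon$ for every outcome $o$ and every $y$ with support at most $m+1$. Then against any adaptive optimizer,
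\[
\mathrm{Gain}\le2\varepsilon T+\sum_{o,\psi}|\alpha_{o,\psi}|\cdot O\Big(\nO+\sqrt T\log\frac T{\nu(\psi)}\Big)+O\Big(\frac{\nO+\sqrt T\log(m\nL)}\rho\Big).
\]
\end{lemma}

\begin{proof}
Fix a forecast $f$. For each $o$ choose an action attaining $g_o(y(f))$, and mix these actions according to $f$. Then $y(f)$ is a best response to the mixture, so $\sum_of(o)g_o(y(f))\le\BSE$. In an active round, the optimizer's expected utility given the past and $i_t$ is at most $\E_{f\sim F_t}g_{o_t}(y(f))$. Hence
\[
\mathrm{Gain}\le\E N_0+\E\sum_{t\text{ active}}\E_{f\sim F_t}\sum_o\big(\one{o_t=o}-f(o)\big)\,g_o(y(f)).
\]
Replacing each $g_o$ by its approximation costs at most $2\varepsilon T$. For $o=o^{(k)}$, the coefficient of $\alpha_{o,\psi}$ is then $E_T(\phi^{\rm resp}_{k,\psi})$, up to an error of $1$ from the first appearance of $o$. Outcomes that never appear contribute nothing. Now apply Lemmas~\ref{lem:cal} and~\ref{lem:regret}.
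\end{proof}

\section{Choosing the Dictionary (Upper Bounds)}\label{sec:dict}

For fixed $m$ we need a dictionary of polynomial size that represents every $g_o$ with small coefficients. We use the Brianchon--Gram identity (see~\cite{BR15}). It states that a full-dimensional polytope $\mathcal P$ satisfies
\[
\mathbf 1_{\mathcal P}=\sum_{F}(-1)^{\dim F}\,\mathbf 1_{\mathrm{cone}(F)} .
\]
The sum is over all nonempty faces $F$, including $\mathcal P$ itself. The set $\mathrm{cone}(F)$ is cut out by those inequalities of $\mathcal P$ that are tight on all of $F$.

\begin{lemma}\label{lem:cones}
Let $\mathcal P\subset\mathbb R^s$ be a bounded set defined by $N$ inequalities $b\cdot z\ge c$ with integer coefficients. On $\mathbb Z^s$, its indicator is a sum of at most $(N+1)^s$ terms $\pm\mathbf 1_Q$, where each $Q$ is defined by at most $s$ of these inequalities.
\end{lemma}

\begin{proof}
If $\mathcal P$ has no integer point, take the empty sum. Otherwise discard the inequalities with $b=0$, and lower each remaining right-hand side by a number in $(0,1)$. This does not change which integer points satisfy any inequality, and it produces a full-dimensional polytope. Any $s+1$ normals are linearly dependent, so for a generic choice of these numbers no $s+1$ of the hyperplanes meet. Thus at most $s$ inequalities are tight on each face, and they determine the face. Apply the identity.
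\end{proof}

\begin{theorem}\label{thm:upper}
For every $m$ there are three learners that never exceed any budget and have regret $O(\sqrt{ST}\log(m\nL)/\rho)$ on each interval of $S$-stationary play. Against any adaptive optimizer:
\begin{enumerate}
\item[(a)] The first runs in time $(\nL T)^{O(m^2)}$ and has $\mathrm{Gain}\le n^{O(m)}\sqrt T\log T/\rho$ in every game.
\item[(b)] The second runs in time $\mathrm{poly}(T,\nL,m)$ and has $\mathrm{Gain}\le O\big((\nO\nL+1/\rho)\sqrt T\log(m\nL T)\big)$ in every game of ambiguity $1$.
\item[(c)] The third runs in exponential time and has the bound of (b) in every game.
\end{enumerate}
\end{theorem}

\begin{proof}
Feasibility and the regret bound hold for every dictionary. We may assume $\nO\le\sqrt T$, since otherwise the bounds on the gain are trivial. In each case we apply Lemma~\ref{lem:gain}.

(a) For $y$ with support $J$, let $z(y)=(\lfloor Ty_j\rfloor)_{j\in J}$. The dictionary consists of the functions
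\[
\psi_{J,j,Q}(y)=\one{\mathrm{supp}(y)=J}\cdot\one{z(y)\in Q}\cdot z_j(y)/T,
\]
with uniform weights. Here $|J|\le m+1$, $j\in J$, and $Q\subseteq\mathbb R^J$ is defined by at most $|J|$ inequalities $b\cdot z\ge c$ with integer coefficients in $[-T,T]$. There are $(\nL T)^{O(m^2)}$ such functions, which gives the running time.

Fix $o$ and $J$, and let $a_i=(\lfloor T\,\UO[i,j]\rfloor)_{j\in J}$ for each action $i$ with outcome $o$. On strategies with support $J$, the function $g_o(y)$ is within $\varepsilon=(m+2)/T$ of $\max_ia_i\cdot z(y)/T^2$. Let $\mathcal P_i\subseteq[0,T]^J$ be defined by $(a_i-a_{i'})\cdot z\ge\one{i'<i}$ for all other actions $i'$ with outcome $o$. Its integer points are those at which $i$ is the first maximizer. Therefore, for integer $z\in[0,T]^J$,
\[
\max_i\frac{a_i\cdot z}{T^2}=\sum_i\sum_{j\in J}\frac{a_{ij}}T\cdot\frac{z_j}T\cdot\mathbf 1_{\mathcal P_i}(z).
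\]
Each $\mathcal P_i$ has fewer than $3n$ inequalities. Expand it by Lemma~\ref{lem:cones}, and sum over $o$ and the at most $n^{m+1}$ supports. This gives $\sum|\alpha_{o,\psi}|\le n^2\cdot n^{m+1}(3n)^{m+1}=n^{O(m)}$, while $\log(1/\nu)=O(m^2\log(nT))$.

(b) Use the functions $y\mapsto y_j$ with uniform weights. Each $g_o$ is linear, so $\varepsilon=0$ and $\sum|\alpha_{o,\psi}|\le\nO\nL$.

(c) For each $h\le T$ and each list of $h$ linear functions with coefficients in $\{0,1/T,\dots,1\}$, include their maximum with weight $2^{-h}(T+1)^{-h\nL}$. If $h_o$ actions have outcome $o$, then $g_o$ is within $1/T$ of a single dictionary function with $\log(1/\nu)=O(h_o\nL\log T)$. Finally, $\sum_oh_o=\nO$.
\end{proof}

\section{One Hidden Bit Defeats Efficient Learners (Lower Bound)}\label{sec:lower}

In this section a learner is \emph{polynomial-time} if, for each fixed $m$, it runs in randomized time polynomial in $T$ and the encoding length of its own matrices. It may receive these matrices in advance.

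\begin{theorem}\label{thm:lower}
Under Assumption~\ref{ass:prg}, for every integer $p\ge2$ there is a constant $m$ such that the following holds for every polynomial-time learner and all sufficiently large powers $n$ of $16$. There are a game with at most $n$ actions per player, $m$ budgets, $\rho=1/m$, and ambiguity $2$, and an oblivious optimizer, for which $\mathrm{Gain}>T/n^2$ at horizon $T=n^p$. One can take $m=4p\kappa+1$, where $\kappa$ is the locality in Assumption~\ref{ass:prg} for $D=4p$.
\end{theorem}

Fix $D=4p$ and the corresponding $\kappa$ and $P$. For a large integer $b$, set
\[
q=2^b,\quad n=q^4,\quad T=q^D,\quad M=D\kappa,\quad m=M+1,\quad\varepsilon=q^{-5},
\]
and define thresholds by
\begin{equation}\label{eq:eta}
\eta_D=\frac1{22b},\qquad\eta_{\ell-1}=\frac{\eta_\ell^3}{88b\kappa}\quad(2\le\ell\le D).
\end{equation}
Below, $\tO(\cdot)$ hides polynomials in $b$ whose degree and coefficients may depend on $p$. In particular, $1/\eta_\ell=\tO(1)$.

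We construct one set of learner matrices and one random sequence of outcomes. We then give several payoff matrices for the optimizer and show that the learner cannot be safe against all of them.

\subsection{The Learner's Game}

A \emph{word} is a string of length at most $2b$ over $\{0,+,-\}$. It is \emph{full} if its length is $2b$. We write $w\preceq a$ if $w$ is a prefix of $a$, and $a_{\le d}$ for the prefix of length $d$. There are $M$ \emph{word registers} $R=(\ell,r)$, with level $\ell\in[D]$ and $r\in[\kappa]$. There is one further register, the \emph{auditor}.

\paragraph{The optimizer's actions}
An outcome is a triple $(R,a,\beta)$ of a word register, a full word, and a \emph{guess} $\beta\in\{0,1\}^\kappa$. An optimizer action is an outcome together with a hidden bit, \emph{bet} or \emph{pass}.

\paragraph{The learner's actions}
The null action has utility $0$. Every other action belongs to one register, costs $1$ of that register's resource, and costs nothing else. Its utility is $3/4+V/(8b+4)$, where the \emph{score} $V\in[-2b-1,2b+1]$ is defined as follows.
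\begin{itemize}
\item A word register $R$ of level $\ell$ has a \emph{leaf action} $(R,w)$ for each full word $w$. It has an \emph{inner action} $(R,w,c)$ for each shorter word $w$ and letter $c$. These actions score $0$ against outcomes of other registers. Against $(R,a,\beta)$, a leaf action scores
\[
V_0(w,a)=\sum_{d=1}^{|w|}\big(\one{w_{\le d}\preceq a}-1+4\eta_\ell d\big),
\]
and an inner action scores $V_0(w,a)-\eta_\ell\one{wc\preceq a}$.
\item The auditor has an action $\ok$ with constant score $\varepsilon$. It also has a \emph{flag} for each outcome $(R',a',\beta')$. Against $(R,a,\beta)$, this flag scores $\one{(R,a)=(R',a')}\,(\one{\beta=\beta'}-2^{-\kappa})$.
\end{itemize}
A flag has positive score only against its own outcome. So distinct triples give distinct feedback, and the ambiguity is $2$. Each player has $O(M2^\kappa9^b)$ actions, which is at most $n$ for large $b$.

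We rescale learner strategies by writing $Y=my$. A \emph{profile for $x$} is a $0/1$ vector $Y$ that selects, in each register, one action of maximum expected score against $x$. All non-null utilities are positive, and the $m$ spending rates sum to $1$. Hence $\BR(x)$ is the convex hull of the vectors $Y/m$, where $Y$ ranges over the profiles for $x$.

Write $x(R)$, $x(R,a)$, and $x(R,a,\beta)$ for the marginals of $x$. When $x(R)>0$, let $f_R(w)$ be the probability that $w\preceq a$, conditional on register $R$.

\begin{lemma}\label{lem:br}
Fix a profile for $x$. Suppose that it selects an action with word $w$ in a level-$\ell$ register $R$ with $x(R)>0$. Then:
\begin{enumerate}
\item[(i)] $f_R(w)\ge1-9b\eta_\ell$.
\item[(ii)] If the action is $(R,w,c)$, then $f_R(wc')\ge\eta_\ell$ for both letters $c'\ne c$.
\end{enumerate}
Moreover, if the profile selects $\ok$, then $x(R,a,\beta)\le2^{-\kappa}x(R,a)+\varepsilon$ for every outcome.
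\end{lemma}

\begin{proof}
Write $f=f_R$, $\eta=\eta_\ell$, and $d=|w|$. Comparing with an action at the parent of $w$ gives $f(w)\ge1-4\eta d-\eta$. This also holds for the empty word, and it implies (i).

For (ii), comparing with an action at any child $wc'$ gives $f(wc')\le1-4\eta(d+1)+\eta\le f(w)-2\eta$. So any two of the three children have total mass at least $2\eta$. Comparing the three inner actions at $w$ shows that $wc$ is a lightest child. Each of the other two therefore has mass at least $\eta$. The last claim compares $\ok$ with a flag.
\end{proof}

\subsection{The Optimizer's Play}

Index the rounds lexicographically by $t=(t_1,\dots,t_D)$, with each $t_\ell\in\{0,1\}^b$. A \emph{level-$\ell$ epoch} is a maximal set of rounds that share $t_1,\dots,t_{\ell-1}$. Play is driven by a table of \emph{signs} $s(R,e,w)\in\{+,-\}$. There is one sign for each word register $R$, each epoch $e$ of its level, and each non-full word $w$.

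In a round $t$ of epoch $e$, a level-$\ell$ register $R$ holds a full word $a^R_t$, built letter by letter. Let $w$ be the current prefix, of length $d$. The next letter is $0$ if $d<b$ and bit $d+1$ of $t_\ell$ is $0$. Otherwise it is $s(R,e,w)$. Thus, in the first half of the word, play visits $w0$ before it reveals the sign of $w$.

The outcome of round $t$ is $(R_t,a_t^{R_t},\beta_t)$, where the word register $R_t$ and the guess $\beta_t$ are fresh and uniform. In particular, $(R_t,\beta_t)$ is independent of the signs and $j_t$ taken together.

The last $b$ letters of $a^R_t$ form its \emph{symbol} $\sigma(a^R_t)\in\{+,-\}^b$. We extend $\sigma$ to all full words by reading $0$ as $+$. For $\ell<D$, the words of level $\ell$ are constant on each level-$(\ell+1)$ epoch. We use two distributions for the signs.
\begin{itemize}
\item \emph{Ideal.} All signs are independent and uniform.
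\item \emph{Real.} The signs of level $1$ are independent and uniform. For each register $R$ of level $\ell\ge2$ and each non-full word $w$, draw uniform tables $K^{R,w}_1,\dots,K^{R,w}_\kappa:\{+,-\}^b\to\{0,1\}$. Set
\[
s(R,e,w)=P\big(K^{R,w}_1(\sigma_1),\dots,K^{R,w}_\kappa(\sigma_\kappa)\big),
\]
where $\sigma_r$ is the symbol of register $(\ell-1,r)$ during $e$. The \emph{key} consists of the level-$1$ signs and all the tables.
\end{itemize}
The zeros in the first half of $a^R_t$ determine $t_\ell$. So different values of $(R,t_1,\dots,t_\ell)$ take their symbols from disjoint sets of signs. If the signs of level $\ell$ are independent and uniform, then so are these symbols.

\begin{lemma}\label{lem:hybrid}
Let $X\in[-1,1]$ be computed from the table of signs by a randomized circuit of size $\mathrm{poly}(q)$. For large $q$, its real and ideal expectations differ by at most $1/q$.
\end{lemma}

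\begin{proof}
Apply Assumption~\ref{ass:prg} with $N=\kappa q$, and view $K$ as $\kappa$ tables of length $q$. Keep the tuples whose $r$-th index lies in the $r$-th table for every $r$. Each tuple is kept with probability at least $\kappa^{-\kappa}$, so at least $q^{D-1}$ are kept, except with exponentially small probability. Hence the values of $P(K_1(\sigma_1),\dots,K_\kappa(\sigma_\kappa))$ on $q^{D-1}$ known, independent, uniform tuples of symbols can be distinguished from uniform signs with advantage at most $2q^{-D}$.

Now pass from the real to the ideal distribution one pair $(R,w)$ at a time, in increasing order of level. Each step replaces the signs $s(R,\cdot,w)$ by uniform ones. At a step of level $\ell$, the signs of level $\ell-1$ are already uniform.

A distinguisher simulates this step as follows. It assigns one challenge tuple to each of the $q^{\ell-1}$ epochs of level $\ell$. It samples the level-$(\ell-1)$ signs of words shorter than $b$. It then sets the signs along the second halves of the played words so that they spell the challenge symbols, and samples the remaining signs of that level uniformly. This is the correct distribution. It uses the challenge values for $s(R,\cdot,w)$ and generates everything else itself. Finally, it outputs $1$ with probability $(1+X)/2$.

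Each step therefore changes $\E X$ by $O(q^{-D})$. There are at most $M9^b\le Mq^4$ steps, and $D\ge8$.
\end{proof}

\subsection{Non-manipulability Forces the Learner to Track Every Level}

Fix a polynomial-time learner. Suppose, for a contradiction, that for arbitrarily large $b$ it has $\mathrm{Gain}\le T/n^2$ in the above game for every $\UO$ and every oblivious optimizer. Its play depends on neither $\UO$ nor the hidden bits. So all the optimizers below face the same learner behavior.

Let $Y_t=m\,e_{j_t}$. From now on, $\E$ averages over a uniformly random round $t$ and all other randomness. The signs are real unless we say otherwise. Define
\[
\delta_R=1-\E\,Y_t(R,a^R_t),\qquad
\delta_\ok=1-\E\,Y_t(\ok),\qquad
\mu_{R,d}=\E\sum_cY_t\big(R,(a^R_t)_{\le d},c\big).
\]
Thus $\delta_R$ measures the failure to track register $R$, and $\mu_{R,d}$ is the mass on inner actions at the current prefix of length $d<2b$.

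We specify the payoff of each optimizer action as an affine function of $Y$, which may depend on the key. The resulting matrix entries will be $\tO(1)$ in absolute value. Rescaling them into $[0,1]$, applying the supposed bound for each key, and averaging over keys gives the following principle.
\begin{itemize}
\item[$(\star)$] If the expected payoff is at most $\theta$ for every key, every $x$, and every profile for $x$, then the mean payoff of our oblivious play against the learner is at most $\theta+\tO(q^{-8})$.
\end{itemize}
We begin with two optimizers that use no secrets.

\begin{lemma}\label{lem:public}
We have $\delta_\ok\le\tO(1/q)$. For every register $R$ of level $\ell$,
\[
\delta_R\le9b\eta_\ell+\sum_{d<2b}\mu_{R,d}+\tO(1/q).
\]
\end{lemma}

\begin{proof}
Let outcome $o$ pay $\varepsilon-\sum_jY(j)V(o,j)$, where $j$ ranges over the auditor's actions. A profile has expected auditor score at least $\varepsilon$, so $(\star)$ applies with $\theta=0$. Against the learner every flag has mean score zero, because $\beta_t$ is fresh. The mean payoff is thus $\varepsilon\delta_\ok$, and $\delta_\ok\le\tO(q^{-3})$.

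Next, let $(R,a,\beta)$ pay $1-9b\eta_\ell$ minus the $Y$-mass of the actions of $R$ whose word is a prefix of $a$. Let outcomes of other registers pay $0$. By Lemma~\ref{lem:br}(i), $(\star)$ applies with $\theta=0$. The mean payoff against the learner is $(\delta_R-9b\eta_\ell-\sum_d\mu_{R,d})/M$.
\end{proof}

\paragraph{A wager against inner actions}
It remains to bound $\mu_{R,d}$. Fix $R$ of level $\ell$ and $d<2b$, and write $\eta=\eta_\ell$ and $L=1/\eta$. An inner action $(R,w,c)$ is optimal only if both letters other than $c$ follow $w$ reasonably often. An optimizer who knows the sign $s$ of $w$ knows that $-s$ will not follow $w$ in this epoch. This suggests the \emph{wager}
\[
A_s(a,Y)=\sum_cY(R,a_{\le d},c)\,\alpha_s(a_{d+1},c),\qquad
\alpha_s(\omega,c)=
\begin{cases}
1-L\,\one{\omega=-s}&\text{if }c\ne-s,\\
(\eta-\one{\omega=0})/2&\text{if }c=-s.
\end{cases}
\]
Let $s_t=s(R,e,(a^R_t)_{\le d})$, where $e$ is the current epoch, and let $A_t=A_{s_t}(a^R_t,Y_t)$.

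\begin{lemma}\label{lem:wager}
\emph{(i)} Let $Y$ be a profile for $x$. Then $|A_s(a,Y)|\le L$, and for every assignment of signs $s(w)$ to the words of length $d$,
\[
\sum_ax(R,a)\,A_{s(a_{\le d})}(a,Y)\le0 .
\]
\emph{(ii)} Against the learner, $\E A_t\ge\frac\eta2\,\mu_{R,d}-\tO(1/q)$.
\end{lemma}

\begin{proof}
(i) The first bound holds because $|\alpha_s|\le L$. The sum is zero unless $x(R)>0$ and the profile selects some $(R,w,c)$ with $|w|=d$. In that case let $s=s(w)$. If $c\ne-s$, the sum is $x(R)\,(f_R(w)-Lf_R(wc'))$ with $c'=-s$. If $c=-s$, it is $x(R)\,(\eta f_R(w)-f_R(w0))/2$. Both are nonpositive by Lemma~\ref{lem:br}(ii).

(ii) First take ideal signs and fix $t$. The letter after $w=(a^R_t)_{\le d}$ is either $s_t$ or $0$, and $t$ determines which case occurs. If the letter is $s_t$, then $\alpha_{s_t}\ge\eta/2$ for every $c$. If it is $0$, then the sign of $w$ is used only in later rounds. So $s_t$ is uniform given $w$ and $j_t$. The conditional mean of $\alpha_{s_t}(0,c)$ is then $1$ for $c=0$. For $c\neq0$ it is at least $\frac12-\frac14\ge\eta/2$.

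Hence $A_t-\frac\eta2\sum_cY_t(R,w,c)$ has nonnegative ideal mean. This quantity is $\tO(1)$ in absolute value. It can be computed from the signs in polynomial time by simulating the learner. Apply Lemma~\ref{lem:hybrid}.
\end{proof}

The wager is not yet a payoff matrix, since $s_t$ changes from epoch to epoch. The next lemma recovers $s_t$ from the learner's own play at the previous level.

\begin{lemma}\label{lem:bet}
If $\ell=1$, then $\mu_{R,d}\le\tO(1/q)$. If $\ell\ge2$, then
\[
\mu_{R,d}\le\frac4{\eta^2}\sum_{r=1}^\kappa\delta_{(\ell-1,r)}+\tO(1/q).
\]
\end{lemma}

\begin{proof}
Outcomes of registers other than $R$ pay $0$ throughout. If $\ell=1$, there is only one epoch $e$, and its signs are part of the key. Let $(R,a,\beta)$ pay $A_{s(R,e,a_{\le d})}(a,Y)$. Lemma~\ref{lem:wager}(i) and $(\star)$ give $\E A_t/M\le\tO(q^{-8})$. Lemma~\ref{lem:wager}(ii) finishes this case.

Now let $\ell\ge2$ and write $R_r=(\ell-1,r)$. For a word $w$ of length $d$, define the \emph{mismatch} of a guess $\beta$ by
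\[
N_{w,\beta}(Y)=\sum_{r=1}^\kappa\Big(1-\sum_{a'\text{ full}:\ K^{R,w}_r(\sigma(a'))=\beta_r}Y(R_r,a')\Big).
\]
At outcome $(R,a,\beta)$, with $w=a_{\le d}$, the optimizer receives
\begin{equation}\label{eq:bet}
\one{\text{bet}}\cdot\big[A_{P(\beta)}(a,Y)+L-2L\,N_{w,\beta}(Y)\big]\;-\;2^{-\kappa}L\;-\;2L\,(1-Y(\ok)).
\end{equation}

\emph{The value of a commitment.} Let $Y$ be a profile for $x$. Then $N_{w,\beta}(Y)$ is a nonnegative integer. The bracket in~\eqref{eq:bet} lies in $[0,2L]$ if the mismatch is zero, and it is nonpositive otherwise. So every payoff is nonpositive unless $Y$ selects $\ok$ and selects a leaf action in every $R_r$. In that remaining case, each $w$ has exactly one guess $\beta(w)$ with zero mismatch. Put $s(w)=P(\beta(w))$. By the last claim of Lemma~\ref{lem:br}, the expected payoff is at most
\[
\sum_a\big(2^{-\kappa}x(R,a)+\varepsilon\big)\big(A_{s(a_{\le d})}(a,Y)+L\big)-2^{-\kappa}L\,x(R)\ \le\ 2L\varepsilon9^b\ \le\ 2L/q .
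\]
The first inequality is Lemma~\ref{lem:wager}(i). Thus $(\star)$ applies with $\theta=2L/q$.

\emph{The value against the learner.} In round $t$, let $w=(a^R_t)_{\le d}$. The correct guess is $\beta^\star_t=\big(K^{R,w}_r(\sigma(a^{R_r}_t))\big)_{r\le\kappa}$, and it satisfies $P(\beta^\star_t)=s_t$. The optimizer bets exactly when the outcome belongs to $R$ and $\beta_t=\beta^\star_t$. This rule ignores the learner's play. Since $Y_t\ge0$,
\[
N_{w,\beta^\star_t}(Y_t)\le\sum_r\big(1-Y_t(R_r,a^{R_r}_t)\big).
\]
The register and the guess of round $t$ are fresh, so the mean payoff is at least
\[
\frac1M\Big[2^{-\kappa}\Big(\E A_t-2L\sum_r\delta_{R_r}\Big)-2L\,\delta_\ok\Big].
\]
By $(\star)$ and Lemma~\ref{lem:public}, $\E A_t\le2L\sum_r\delta_{R_r}+\tO(1/q)$. Combine this with Lemma~\ref{lem:wager}(ii).
\end{proof}

\subsection{Putting Everything Together}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
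Let $\delta_\ell$ be the largest $\delta_R$ at level $\ell$, and set $\delta_0=0$. Lemmas~\ref{lem:public} and~\ref{lem:bet} give
\[
\delta_\ell\le9b\eta_\ell+\frac{8b\kappa}{\eta_\ell^2}\,\delta_{\ell-1}+\tO(1/q).
\]
For large $b$, the last term is at most $b\eta_1\le b\eta_\ell$. For $\ell\ge2$, if $\delta_{\ell-1}\le11b\eta_{\ell-1}$, then~\eqref{eq:eta} bounds the middle term by $b\eta_\ell$. By induction, $\delta_\ell\le11b\eta_\ell$ for all $\ell\ge1$. In particular, $\delta_D\le1/2$.

On the other hand, let $R$ have level $D$. With ideal signs, its symbol in round $t$ is uniform and independent of $j_t$, so $\E\,Y_t(R,a^R_t)\le m/q$. By Lemma~\ref{lem:hybrid}, the real expectation is at most $2m/q$. Hence $\delta_D\ge1-2m/q$, a contradiction for large $b$.
\end{proof}

\begin{corollary}\label{cor:dichotomy}
Suppose that Assumption~\ref{ass:prg} holds, and let $\bar m(n)\ge1$ be nondecreasing. Consider the games with $n=\max\{\nO,\nL\}$ and $m\le\bar m(n)$ budgets. A polynomial-time learner with $\mathrm{Gain}\le\mathrm{poly}(n,m,1/\rho)\,T^{1-\Omega(1)}$ in all these games exists if and only if $\bar m$ is bounded.

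Suppose in addition that the assumption holds with $\kappa=O(D)$. Then any guarantee of the form $\mathrm{Gain}\le C(m,\rho)\,n^{a(m)}T^{1-c}$ for a polynomial-time learner, with fixed $c>0$, has $a(m)=\Omega(\sqrt m)$.
\end{corollary}

\begin{proof}
If $\bar m$ is bounded, use Theorem~\ref{thm:upper}(a). Otherwise, for every $p$, the class contains all sufficiently large games from Theorem~\ref{thm:lower}. In those games $m$ and $\rho$ are constants. A bound $O(n^aT^{1-c})$ at $T=n^p$ therefore forces $a\ge cp-2$, which fails for large $p$. If $\kappa=O(D)$, the games have $O(p^2)$ budgets. Adding resources with zero cost then gives $a(m)\ge cp-2$ for some $p=\Omega(\sqrt m)$.
\end{proof}

\section*{AI Disclosure}
The results and text of this paper were produced by an AI system. They have not been independently verified.

\end{document}
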